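# How robust can a sieve M-estimator be? Lower bounds for the semiparametric factor model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the sieve M-estimators of Bodelet and La Vecchia for the dynamic semiparametric factor model. The number of factors is fixed, the signal is bounded by $M$, and each standard Gaussian error is independently replaced by an outlier with probability $\eta\le 1/8$. For spline-type bases and dimensions that are large relative to $M/\eta^2$, we construct one model in which the global minimizers of all even, monotone losses with mild growth conditions simultaneously have error at least of order $\eta\sqrt M$. The Huber loss attains this order, whereas a fixed bounded Lipschitz loss has worst-case error of order $\eta M$ for small $\eta$. Without outliers, the factor $M^2$ in the known squared error bound for the Huber estimator can be lowered to $M$, and in general no further. An estimator based on pairwise comparisons has contamination bias of order $\eta$, free of $M$. For piecewise constant bases we determine the minimax risk, up to constants and an explicit remainder.

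**MSC2020 subject classifications:** Primary 62F35, 62C20; secondary 62G05, 62H25.

**Keywords and phrases:** Factor model, Huber loss, maximum bias, minimax lower bound, non-convex sieve.

## 1. Introduction

A standard way to protect a sieve estimator against outliers is to replace the squared loss by a loss with bounded derivative. Bodelet and La Vecchia [4] develop this approach on non-convex sieves and apply it to the dynamic semiparametric factor model of Park et al. [17]. For the Huber loss, they arrive at an error bound
$$O_P(\eta+\delta_n+\Delta_n),\tag{1.1}$$
whose terms are the contamination level, the stochastic error and the approximation error. They also conclude that the Huber and ordinary least squares (OLS) estimators converge at the same rate on clean data.

The constant in (1.1) depends on a sup-norm bound, while the factor model allows the bound $M$ on the signal to diverge. Two questions follow: (i) how must the error of a sieve M-estimator depend on $M$, and can a better loss remove the dependence? (ii) What can an arbitrary estimator achieve?

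We show that, under the conditions below, the Huber estimator can inflate each of the three terms by $\sqrt M$. For the contamination term, no regular loss does better, even one that is non-convex or chosen after seeing the data. This limit is specific to loss minimization: we give another estimator that avoids it.

Section 2 reviews earlier work and previews the results, and Section 3 fixes notation. Section 4 treats contaminated data, Section 5 clean data, and Section 6 optimal estimation. Section 7 lists open problems. The proofs are in the appendices.

## 2. Motivation and preview of the results

### 2.1. The model and earlier work

At times $t\le T$ and locations $\xi_j$, $j\le J$, we observe
$$y_{t,j}=m_0(\xi_j)+\sum_{l=1}^L Z_{t,l}\,m_l(\xi_j)+e_{t,j}.$$
The loadings $m_l$ are fitted in the span of $K$ basis functions, and the fitted values are bounded by $M$. Put $n=TJ$. On clean data, Corollary 1 of [4] bounds the squared stochastic error by $M^2(T+K)\log(nM)/n$, which their Assumption A7 requires to vanish.

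The closest lower bound is due to Chen et al. [7]. In linear regression with unit noise and predictions bounded by $M$, they show that minimizing a convex loss can incur squared error of order $\eta^3M$, and they give an algorithm whose limiting error is free of $M$. The idea that the range of the signal obstructs convex M-estimation is theirs. We obtain the sharp order $\eta^2M$, include non-convex and data-dependent losses, and need no leverage points in the design.

For upper bounds, Chinot [8] obtains a contamination term linear in $\eta$ on convex classes, multiplied by a local Bernstein constant. Elsener and van de Geer [11] analyse robust losses for low-rank matrices. For square matrices with symmetric errors, d'Orsi et al. [9] obtain squared error of order $M^2L(T+J)/n$. Klopp et al. [13] give minimax bounds for robust matrix completion, which match up to logarithms when $M$ is comparable to the noise level. Li and Neykov [14] treat star-shaped classes with adversarially corrupted covariates and responses. Our concern is the case of randomly located outliers and $M$ much larger than the noise level.

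### 2.2. A first example

Suppose that the whole image equals $M$ during a proportion $p$ of the time points and vanishes otherwise. At the quiet times, let outliers push one half of the image up and the other half down, with the direction changing over time.

A one-factor fit must choose between the activation and the outlier pattern. Under the Huber loss, ignoring the activation costs about $pM$, and fitting the pattern gains about $\eta^2$. The activation is therefore discarded when $p$ is a small multiple of $\eta^2/M$, at a squared error of $pM^2\asymp\eta^2M$.

For instance, take $T=J=K$, $\eta=T^{-1/10}$ and $M=\eta^{-2}$. The factor has second moment of order one, the contamination vanishes, and Assumption A7 holds. Yet Theorem 1 shows that every regular M-estimator is inconsistent, while Theorem 5 shows that the optimal error is of order $T^{-1/10}$.

### 2.3. Comparison of losses

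Section 2.4 of [4] asks in which sense the Huber loss is preferable to its competitors. Under Conditions 1 and 2 below, for fixed tuning constants and small $\eta$, the worst-case errors have the following orders.

| Method | Worst-case error |
|---|---|
| Bounded Lipschitz loss, such as Tukey's biweight | $\eta M$ |
| Cauchy loss | $\eta M/\sqrt{\log(1+M)}$ |
| Huber or absolute loss | $\eta\sqrt M$ |
| Best regular loss, even if chosen from the data | $\eta\sqrt M$ |
| Best estimator | $\eta$ |

## 3. Setting

### 3.1. Notation

We identify functions of $i=(t,j)$ with $T\times J$ matrices and assume $n\ge2$. The Frobenius and Euclidean norms are denoted by $\|\cdot\|$, and $\|g\|_n=\|g\|/\sqrt n$. The data are
$$y_i=g_0(i)+e_i,\qquad e_i=(1-b_i)\epsilon_i+b_io_i,$$
where $\epsilon_i\sim\mathcal N(0,1)$, $b_i\sim\mathrm{Bernoulli}(\eta)$ and $o_i\sim Q_i$ are all independent. The laws $Q=(Q_i)$ are arbitrary and may depend on $g_0$. Each error law is within Kolmogorov distance $\eta$ of the Gaussian. Throughout, $0\le\eta\le1/8$ and $M\ge1$.

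Let $V\subset\mathbb R^J$ be the $K$-dimensional span of the basis at the design points, and $P_V$ the projection onto it. The sieve is the compact set
$$\mathcal G=\Big\{g:\ g(t,\cdot)=m_0+\sum_{l=1}^Lz_{t,l}m_l,\ \ m_0,\dots,m_L\in V,\ \ \max_i|g(i)|\le M\Big\}.$$
For the *cell basis*, $J=NK$ and $V$ consists of the vectors that are constant on each of $K$ groups of $N$ locations. A *cell* is one group at one time. The case $N=1$ is the ordinary factor model.

The letters $C$ and $\theta$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $L$.

### 3.2. Loss functions

**Definition 1.** A *loss* is a nonzero even function $\gamma$ with $\gamma(0)=0$ that is nondecreasing and left-continuous on $[0,\infty)$. It is *regular* if
$$\gamma(1/4)\le\gamma(M)/2\qquad\text{and}\qquad\gamma(x)\le\gamma(M)\,x^2/M^2\quad(x\ge M).$$
We write $\hat g_\gamma$ for any global minimizer of $\sum_i\gamma(y_i-g(i))$ over $\mathcal G$.

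The Huber loss $\gamma_c$ has derivative $\psi_c(x)=\max(-c,\min(x,c))$ and is regular for every $c>0$. So are the squared and absolute losses, and the biweight and Cauchy losses with tuning constant at least one. For a loss of at most quadratic growth and a standard normal $\epsilon$, set
$$r(u)=E\{\gamma(\epsilon-u)-\gamma(\epsilon)\}.$$
This function is even and nondecreasing in $|u|$ (Lemma 3).

## 4. Robustness of sieve M-estimators

### 4.1. One model that defeats all regular losses

Put $\kappa^2=M^2(T+K)\log (n)/n$ and $\bar\kappa=\kappa(1+\log^2\kappa)$.

**Condition 1.** *The space $V$ contains the constants. There are $2L$ disjoint sets $I_1^\pm,\dots,I_L^\pm$ of equal size, covering all but a proportion $\zeta\le1/8$ of the locations, and $w_1,\dots,w_L\in V$ such that $\sum_l|w_l|\le1$ and $w_l=\pm1$ on $I_l^\pm$.*

**Condition 2.** *$\bar\kappa+M/T+M\zeta\le\theta_0\eta^2$, for a sufficiently small constant $\theta_0=\theta_0(L)$.*

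The cell basis satisfies Condition 1 with $\zeta\le2L/K$ once $K\ge16L$. Tensor B-splines of fixed degree, with $k$ equal knot intervals along one axis of a finer regular grid, satisfy it for large $k$ with $\zeta=O(L/k)$. Indeed, sum the splines in $2L$ consecutive groups along that axis and take differences of pairs of sums. For fixed $\eta>0$, Condition 2 eventually holds under Assumption A7 of [4] if $M/T+M\zeta\to0$.

We now give the construction. Fix $0<a\le M$ and $0<p\le1/8$ with $pT$ an integer, and suppose $T\ge2^{L+3}$. Let $g_0$ equal $a$ on the first $pT$ rows and zero elsewhere. Divide the other rows into equal classes $R_\sigma$, $\sigma\in\{\pm1\}^L$, leaving out fewer than $2^L$ rows.

Let $\mathcal C$ be the union of the blocks $R_\sigma\times I_l^\pm$. Put $s_i=\pm\sigma_l$ on such a block and $s_i=0$ off $\mathcal C$. Off $\mathcal C$ the errors are standard normal. On $\mathcal C$ the variables $s_ie_i$ are copies of one variable $e$. Define
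$$G(u)=E\{\gamma(e)-\gamma(e-u)\},\qquad G^*=\sup_{0\le u\le M}G(u),$$
$$\Lambda_n(g)=n^{-1}\sum_i\{\gamma(y_i-g_0(i))-\gamma(y_i-g(i))\}.$$

**Lemma 1** (Exchange of factors)**.** *Assume Condition 1 and put $\beta=1/(L2^{L+2})$. Suppose that $G\le0$ on $(-\infty,0]$, that $0<G^*<\infty$, and that*
$$p\,r(a)+\zeta\,r(M)\le\beta G^*/4.\tag{4.1}$$
*Then $\|\hat g_\gamma-g_0\|_n^2>pa^2/(32L)$ on the event*
$$\sup_{g\in\mathcal G}|\Lambda_n(g)-E\Lambda_n(g)|\le\beta G^*/10.\tag{4.2}$$

**Theorem 1.** *Under Conditions 1 and 2, there are a one-factor signal $g_0\in\mathcal G$ and outlier laws $Q$ such that, with probability at least $1-C/n$,*
$$\|\hat g_\gamma-g_0\|_n\ge\theta\,\eta\sqrt M\qquad\text{simultaneously for all regular losses }\gamma.$$

*Some comments.* (1) The event does not depend on $\gamma$. The theorem thus covers every data-driven choice of the Huber constant, including the one proposed in [4]. It also covers any estimated scale for which the rescaled loss is regular.

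(2) The signal has one factor, with a constant loading, whatever the value of $L$. Fitting a fixed number of extra factors does not improve the order.

(3) In linear regression, the same outlier law raises the bound $\eta^3M$ of [7] to $\eta^2M$ for regular losses; see Appendix B.4.

### 4.2. The worst-case error of a given loss

Let $\omega(u)=\sup_{x\ge0}\{\gamma(x+|u|)-\gamma(x)\}$. Every loss with bounded derivative has $\omega(1)<\infty$. With the convention $\Gamma/0=\infty$, define
$$\Gamma(\eta,M)=\sup_{0\le u\le M}\{\eta\,\omega(u)-r(u)\},\qquad B_\gamma^2(\eta,M)=\sup_{0<a\le M}a^2\min\Big\{1,\frac{\Gamma(\eta,M)}{r(a)}\Big\}.$$
Here $\Gamma$ measures the gain from following the outliers, and $B_\gamma$ measures how much signal that gain can displace.

**Theorem 2.** *Assume Conditions 1 and 2, and let $\gamma$ be any loss with $\omega(1)<\infty$.*

*(a) For all $g_0\in\mathcal G$ and all $Q$, $\|\hat g_\gamma-g_0\|_n\le2B_\gamma(2\eta,2M)$ with probability at least $1-C/n$.*

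*(b) For some $g_0\in\mathcal G$ and some $Q$, $\|\hat g_\gamma-g_0\|_n\ge\theta B_\gamma(\eta,M)$ with probability at least $1-C/n$.*

**Corollary 1.** *(a) For the Huber loss with $1\le c\le M$, both bounds in Theorem 2 have order $\eta\sqrt{cM}$.*

*(b) Let $\gamma$ be a Lipschitz loss that is concave on some half-line $[x_0,\infty)$. For $\eta\le\eta_\gamma$, both bounds have order $\eta M/\sqrt{1+\gamma(M)}$. Here $\eta_\gamma>0$ and the constants depend on $\gamma$.*

A redescending loss fares worse because it makes a large true signal cheap to ignore.

## 5. Rates without contamination

For $\eta=0$ and $g_0\in\mathcal G$, the OLS estimator satisfies $\|\hat g-g_0\|\le2\sqrt{2L+2}\,\|(\epsilon_i)P_V\|_{\rm op}$. Its squared risk is therefore at most $C(T+K)/n$, whatever the value of $M$. The Huber estimator does not share this property.

**Theorem 3.** *Let $\eta=0$ and $1\le c\le M$, and let $\hat g$ be the Huber estimator with constant $c$.*

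*(a) For every basis and every $g_0\in\mathcal G$, with probability at least $1-1/n$,*
$$\|\hat g-g_0\|_n^2\le C\,\frac Mc\,\frac{(T+K)\log(nM)}n.$$

*(b) Let $L=1$, $T=K\to\infty$ and $C_0c\le M\le K^{1/5}$, where $C_0$ is a large constant. Use the cell basis with $N=\lfloor K/(20cM)\rfloor$, and let $g_0$ equal $M$ on one cell and zero elsewhere. With probability tending to one,*
$$\|\hat g-g_0\|_n^2\ge\theta\,\frac Mc\,\frac{T+K}n.$$

*(c) Assume Condition 1, $M\ge C_0c$, $0<d\le1$ and $\bar\kappa+M/T+M\zeta\le\theta_0d^2/c$. There is a regression function $f_0$ within $\|\cdot\|_n$-distance $d$ of $\mathcal G$ for which $\|\hat g-f_0\|_n\ge\theta d\sqrt{M/c}$ with probability at least $1-C/n$.*

In part (b), Assumption A7 holds and the errors are exactly Gaussian. The estimator gives up a localized factor because fitting the noise pays more. Hence the Huber and OLS estimators can have different rates, although they satisfy the same upper bound in [4].

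## 6. Optimal estimation in the factor model

### 6.1. Clipping that depends on the candidates

To compare $f,g\in\mathcal G$, clip each $y_i$ to the interval between $f(i)$ and $g(i)$, enlarged by 2 at each end. Half the difference of the resulting residual sums of squares is
$$S(f,g)=\sum_i\{g(i)-f(i)\}\ \psi_{2+|g(i)-f(i)|/2}\Big(y_i-\frac{f(i)+g(i)}2\Big).$$
Define
$$\tilde g\in\arg\min_{f\in\mathcal G}\ \max_{g\in\mathcal G}S(f,g).\tag{6.1}$$
Clipped tests go back to Huber [12], and the min–max construction follows Audibert and Catoni [1] and Baraud et al. [3]. What matters here is that the clipping level grows with the local disagreement between the candidates. The estimator does not use $\eta$. All constants in this section are absolute.

**Theorem 4.** *For every basis, every matrix $g_0$ and every $Q$, with $\Delta_n=\min_{g\in\mathcal G}\|g-g_0\|_n$,*
$$E\|\tilde g-g_0\|_n^2\le C\Big\{\eta^2+\Delta_n^2+\Big(1+\frac{M^2}{\log(1/\eta)}\Big)\frac{L(T+K)}n\Big\}.$$
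*For $\eta=0$ the term containing $M$ is absent.*

Thus $\tilde g$ has the OLS rate on clean data. For $g_0\in\mathcal G$, its error is of order $\eta$ under Condition 2.

### 6.2. The minimax risk

For the cell basis we apply (6.1) to the $T\times K$ matrix of cell medians. Du et al. [10] use such a binning step in robust nonparametric regression.

**Theorem 5.** *Consider the cell basis with $1\le L\le\min(T,K)$. Put*
$$q=P\{\mathrm{Bin}(N,\eta)\ge N/2\},\qquad\mathcal R_n=\eta^2+\frac{L(T+K)}n\,(1+NqM^2).$$
*With the infimum taken over all estimators,*
$$\theta\,\mathcal R_n\le\inf_{\hat g}\ \sup_{g_0\in\mathcal G,\,Q}E\|\hat g-g_0\|_n^2\le C\Big\{\mathcal R_n+\frac{LM^2\log(T+K)}{TK}\Big\}.$$

The bounds match if $q(T+K)\ge\log(T+K)$ or if $NM^2\log(T+K)\le T+K$. The latter holds whenever $N=1$ and $\kappa\le1$, and the minimax risk then has the exact order
$$\eta^2+(1+\eta M^2)\,\frac{L(T+J)}{TJ}.$$
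For fixed $N$ we have $q\asymp\eta^{\lceil N/2\rceil}$. So $M$ enters $\mathcal R_n$ only through cells in which at least half of the observations are outliers.

## 7. Conclusion and outlook

Under Conditions 1 and 2, the Huber loss is optimal in order among regular losses, and all of them fall short of the best estimator by a factor $\sqrt M$.

Several problems remain. Our bounds for M-estimators concern global minimizers and do not cover a particular local solution of the estimating equations. We have no efficient algorithm for (6.1), which also uses the noise scale and $M$. Finally, we do not know whether the logarithm in Theorem 3(a) is needed, or what the exact risk is when the remainder in Theorem 5 dominates.

## Appendix A: Proofs of the theorems

Lemmas 3–5 are stated and proved in Appendix B.

**Proof of Lemma 1.** Let $g\in\mathcal G$ satisfy $\|g-g_0\|_n^2\le pa^2/(32L)$. We first show that $s_ig(i)\le0$ on at least a proportion $\beta$ of $\mathcal C$.

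Let $v$ be the average of the first $pT$ rows of $g$ minus the average of its other rows. Then $v$ belongs to the span $V_g$ of the loadings $m_1,\dots,m_L$ of $g$. By Jensen's inequality,
$$J^{-1}\|v-a\mathbf 1\|^2\le4\|g-g_0\|_n^2/p\le a^2/(8L).$$
Hence at most $J/(8L)$ coordinates of $v$ are nonpositive.

Choose $j_l^\pm\in I_l^\pm$ and $t_\sigma\in R_\sigma$ independently and uniformly. Since $|I_l^\pm|\ge J/(4L)$, all the numbers $v(j_l^\pm)$ are positive with probability at least $1/2$. On this event define a linear map $F:\mathbb R^J\to\mathbb R^L$ by
$$F_l(x)=\frac{x(j_l^+)}{v(j_l^+)}-\frac{x(j_l^-)}{v(j_l^-)}.$$
As $F(v)=0$ and $v\ne0$, the space $F(V_g)$ has dimension less than $L$. There are therefore $\alpha\ne0$ and $\alpha_0$ with $\alpha^\top F(g(t,\cdot))=\alpha_0$ for every $t$.

Suppose that $s_ig(i)>0$ at all $2L2^L$ selected entries $(t_\sigma,j_l^\pm)$. Then $\sigma_lF_l(g(t_\sigma,\cdot))>0$ for all $\sigma$ and $l$. Taking $\sigma$ to agree with the signs of $\alpha$ gives $\alpha_0>0$, and taking its negative gives $\alpha_0<0$. So some selected entry has $s_ig(i)\le0$. The blocks have equal size, and taking expectations gives the proportion $\beta$.

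Put $\pi=|\mathcal C|/n\ge1/2$. An entry of $\mathcal C$ contributes $G(s_ig(i))/n$ to $E\Lambda_n(g)$, and every other entry contributes a nonpositive amount. Thus
$$E\Lambda_n(g)\le\pi(1-\beta)G^*\le\pi G^*-\beta G^*/2.$$

For $0\le u\le M$, let $g^u\in\mathcal G$ have rows $u\sum_l\sigma_lw_l$ on $R_\sigma$ and zero rows elsewhere. By (4.1),
$$\sup_uE\Lambda_n(g^u)\ge\pi G^*-\zeta r(M)-p\,r(a)\ge\pi G^*-\beta G^*/4.$$
On the event (4.2), some $g^u$ has $\Lambda_n(g^u)>\Lambda_n(g)$, so $g$ does not minimize the loss. □

**Proof of Theorem 1.** Let $W$ equal 1 with probability $1/2$ and be uniform on $[0,2M]$ otherwise. On $\mathcal C$, let $Q_i$ be the law of $s_i(\epsilon+W)$, with $\epsilon$ independent of $W$. Elsewhere let $Q_i=\mathcal N(0,1)$. For every regular loss,
$$G(u)=-(1-\eta)r(u)+\eta E\{r(W)-r(W-u)\},$$
which is nonpositive for $u\le0$.

For $0\le u\le\eta/5$, Lemma 3(a) gives $r'(u)\le\frac\eta2r'(1-u)$ and $r(u)\le r(M)/2$. Consequently
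$$G'(u)=-(1-\eta)r'(u)+\frac\eta2r'(1-u)+\frac\eta{4M}\{r(2M-u)-r(u)\}\ge\frac{\eta\,r(M)}{8M}.\tag{A.1}$$
It follows that $G^*\ge\eta^2r(M)/(40M)$, which is positive by Lemma 3(b).

Take $a=M$, and let $p$ be $\beta\eta^2/(320M)$ rounded down to a multiple of $1/T$. By Condition 2, rounding loses at most a factor two, $T\ge2^{L+3}$, and (4.1) holds.

Apply Lemma 4 with $x_i=y_i$, $\chi_i=1$ and $H=\gamma(M)\le Cr(M)$. On one event of probability at least $1-C/n$, the left side of (4.2) is at most $Cr(M)\bar\kappa/M$ for every regular loss. Condition 2 gives (4.2), and Lemma 1 gives squared error at least $pM^2/(32L)\ge\theta\eta^2M$. □

**Proof of Theorem 2.** The function $\omega$ is a subadditive loss, and $|\gamma(x)-\gamma(x-u)|\le\omega(u)$ for all $x,u$. Hence
$$\max\{\gamma(u),r(u)\}\le\omega(u)\le(1+|u|)\,\omega(1)\le2M\omega(1)(1+u^2/M^2).$$
Lemma 4 therefore controls every loss bounded by $\omega$ with error $C\omega(1)\bar\kappa$.

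For $0\le u\le1$, subadditivity gives $\omega(u)\ge u\,\omega(1)/2$, and Lemma 3(a) gives $r(u)\le2u^2\omega(1)$. Taking $u=\eta/8$, we obtain
$$\Gamma(\eta,M)\ge\frac{\eta^2\omega(1)}{32}\ge\frac{\eta^2r(M)}{64M}.\tag{A.2}$$

(a) Put $u=\hat g_\gamma-g_0$ and $\Gamma_2=\Gamma(2\eta,2M)\ge\Gamma(\eta,M)$. Then
$$0\le\Lambda_n(\hat g_\gamma)\le n^{-1}\sum_i\big[(1-b_i)\{\gamma(\epsilon_i)-\gamma(\epsilon_i-u_i)\}+b_i\,\omega(u_i)\big].$$
Apply Lemma 4 with $(\chi_i,x_i)=(1-b_i,\,g_0(i)+\epsilon_i)$ and with $(\chi_i,x_i)=(b_i,\,g_0(i))$. By (A.2) and Condition 2,
$$0\le n^{-1}\sum_i\{\eta\,\omega(u_i)-(1-\eta)r(u_i)\}+\frac{\Gamma_2}4\le\frac{3\Gamma_2}4-\frac1{4n}\sum_ir(u_i).$$
So the average of $r(u_i)$ is at most $3\Gamma_2$. By definition, $u_i^2\le B_\gamma^2(2\eta,2M)\{1+r(u_i)/\Gamma_2\}$. Averaging proves (a).

(b) Write $\Gamma=\Gamma(\eta,M)$. Choose $u\in[0,M]$ and $y\ge u$ such that $\eta\{\gamma(y)-\gamma(y-u)\}-r(u)\ge\Gamma/2$. Take $o_i=s_iy$ on $\mathcal C$ and $Q_i=\mathcal N(0,1)$ elsewhere. Then $G\le0$ on $(-\infty,0]$ and $G^*\ge\Gamma/2$.

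Choose $a$ attaining at least half the supremum in $B_\gamma^2(\eta,M)$. Let $p$ be $(\beta/16)\min\{1,\Gamma/r(a)\}$ rounded down to a multiple of $1/T$. By (A.2) and Condition 2, rounding loses at most a factor two and (4.1) holds.

To check (4.2), apply Lemma 4 separately to the outliers in $\mathcal C$ and to the other observations. For the outliers, put $y'=\min(y,2M)$ and use $x_i=s_iy'$ with
$$h(x)=\gamma(y-y'+|x|)-\gamma(y-y').$$
This is legitimate because $h\le\omega$ and $h(y')-h(y'-v)=\gamma(y)-\gamma(y-v)$ for $|v|\le M$. The total error is at most $C\omega(1)\bar\kappa\le\beta G^*/10$, and Lemma 1 proves (b). □

**Proof of Corollary 1.** (a) Here $\omega(u)=c|u|$. For $\eta\le1/4$, Lemma 3(c) gives $\eta^2c^2/2\le\Gamma\le3\eta^2c^2/2$. It also gives $r(M)\le cM$ and $a^2/r(a)\le6M/c$ for $a\le M$. Thus $\eta^2cM/2\le B_\gamma^2(\eta,M)\le9\eta^2cM$.

(b) Let constants depend on $\gamma$. On $[0,1]$ we have $\omega(u)\le Cu$, and (B.1) gives $r(u)\ge\theta u^2$. The Lipschitz property gives $|r-\gamma|\le C$. Concavity gives $\gamma(u)\le\omega(u)\le\gamma(x_0+u)\le\gamma(u)+C$ for $u\ge0$. Hence $r(u)\asymp\omega(u)\asymp1+\gamma(u)$ on $[1,\infty)$.

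For small $\eta$, only $u\le1$ matters in the definition of $\Gamma$, and $\Gamma\asymp\eta^2$. Since $\omega(M)\le2M\omega(a)/a$ for $a\le M$, we have $\sup_{a\le M}a^2/r(a)\asymp M^2/r(M)$. Thus $B_\gamma^2\asymp\eta^2M^2/\{1+\gamma(M)\}$. Doubling $\eta$ and $M$ preserves this order. □

**Proof of Theorem 3(a).** For a fixed matrix $u$, put
$$\Psi(u)=\sum_i\{\gamma_c(\epsilon_i-u_i)-\gamma_c(\epsilon_i)\},\qquad\rho(u)=E\Psi(u)=\sum_ir(u_i).$$
By Lemma 3(c), the gradient of $\Psi(u)$ with respect to the errors has squared norm at most $\sum_i\min(|u_i|,2c)^2\le12\rho(u)$. Gaussian concentration gives $P\{\Psi(u)\le\rho(u)/2\}\le e^{-\rho(u)/96}$.

Both $\Psi$ and $\rho$ are $c\sqrt n$-Lipschitz in $u$. Elements of $\mathcal G-g_0$ have rows in $V$, rank at most $2L+2$ and norm at most $2M\sqrt n$. The $T\times K$ matrices of unit norm and rank at most $k$ have a $\delta$-net of size $(9/\delta)^{(T+K+1)k}$; see Candès and Plan [5, Lemma 3.1]. So $\mathcal G-g_0$ has a $1/(c\sqrt n)$-net of log-cardinality at most $C(T+K)\log(nM)$.

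By a union bound, with probability at least $1-1/n$, every net point with $\Psi\le1$ has $\rho\le C(T+K)\log(nM)$. Since $\Psi(\hat g-g_0)\le0$, a bound of this form holds for $\rho(\hat g-g_0)$. Finally, $r(u)\ge cu^2/(12M)$ for $|u|\le2M$. □

**Proof of Theorem 3(b).** Let the active cell be $(1,1)$. Put $h=M\sqrt N$, so that $h^2\ge KM/(40c)$. Represent $g\in\mathcal G$ by the $K\times K$ matrix $x$ of cell values of $\sqrt N(g-g_0)$. Then $\|x\|^2=n\|g-g_0\|_n^2$, and the excess loss is
$$F(x)=\sum_{t,k}f_{tk}(x_{tk}),\qquad f_{tk}(u)=\sum_{i\in\text{cell }(t,k)}\{\gamma_c(\epsilon_i-u/\sqrt N)-\gamma_c(\epsilon_i)\}.$$
It suffices to show that every minimizer has $\|x\|>\delta h$, for a small constant $\delta\le1/10$.

*Step 1: the noise.* The variables $X_{tk}=-f_{tk}'(0)$ are i.i.d., centred and uniformly sub-Gaussian, with variance $\nu=E\psi_c(\epsilon)^2\in[1/2,1]$. Put $\bar X=\mathbf 1\mathbf 1^\top X/K$. Let $\mathcal T$ be the space of matrices whose entries with $t,k\ge2$ do not depend on $t$. It has dimension $3K-2$, and its elements have rank at most three.

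With probability tending to one, the following hold.

- $\|X\|_{\rm op}\le C\sqrt K$ and $\max X_{tk}^2\le C\log K$, by the standard sub-Gaussian bounds.
- $\|\bar X\|^2=(1+o(1))\nu K$ and $\|P_{\mathcal T}X\|^2=(3+o(1))\nu K$, since both quadratic forms have variance $O(K)$.
- The second singular value satisfies $s_2(X)^2\ge(4-o(1))\nu K$. Indeed, by the Marchenko–Pastur theorem under Lindeberg's condition [2, Chapter 3], the spectral distribution of $XX^\top/(\nu K)$ converges to a law with support $[0,4]$.
- Every $f_{tk}''$ is at least $2/3$ on $[-\sqrt N/50,\sqrt N/50]$. This follows from $P(|\epsilon|\le0.98)>2/3$, Hoeffding's inequality and $N\ge K^{3/5}/40$.

On the last interval, $f_{tk}(u)\ge-X_{tk}u+u^2/3$. The right side is positive at both endpoints, so convexity gives $f_{tk}\ge-C\log K$ everywhere.

*Step 2: a fit that ignores the signal.* Let $A$ be $\bar X$ plus a best rank-one approximation of $X-\bar X$. Then
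$$\langle X,A\rangle=\|A\|^2\ge\|\bar X\|^2+s_2(X)^2\ge(5-o(1))\nu K.$$
Also $\|A\|\le C\sqrt K\le h$ if $C_0$ is large, so $A/\sqrt N$ defines an element of $\mathcal G$. We have $f_{tk}''\le1$, and shifting the argument of $f_{11}$ by $h$ costs at most $cNM\le K/20$. Hence
$$\min F\le-\tfrac52\nu K+K/20+o(K).\tag{A.3}$$

*Step 3: fits that retain the signal.* Suppose that a minimizer $\hat g$ has $\|x\|\le\delta h$. At most $25M^2$ entries of $x$ exceed $\sqrt N/50$ in modulus. Let $R$ and $R'$ be their row and column indices, with the index 1 added to each set. Obtain $x'$ from $x$ by setting the block $R\times R'$ to zero. Since $M^4\log K=o(K)$,
$$0\ge F(x)\ge-\langle X,x'\rangle+\|x'\|^2/3-o(K).\tag{A.4}$$
The rank of $x'$ is at most six, so (A.4) implies $\|x'\|\le C\sqrt K$, with $C$ independent of $\delta$.

Let $a$ be the average of the rows of $x$ outside $R$. Then $K\|a\|^2\le2\|x'\|^2$. The rows of the cell matrix of $\sqrt N\hat g$ lie on an affine line through $a$. Subtracting $a$ from each row leaves a matrix of rank at most one, whose $2\times2$ minors give
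$$x_{tk}-a_k=\frac{(x_{t1}-a_1)(x_{1k}-a_k)}{h+x_{11}-a_1},\qquad t,k\ge2.$$
The denominator is at least $h/2$. The vectors $(x_{t1}-a_1)_t$ and $(x_{1k}-a_k)_k$ have norm at most $3\delta h$. Their restrictions to $t\notin R$ and $k\notin R'$, respectively, have norm at most $3\|x'\|$.

Therefore the sum of $(x'_{tk}-a_k)^2$ over $t,k\ge2$ outside the block is at most $C\delta^2K$. Inside the block it is at most $|R|\,\|a\|^2=o(K)$. So $x''=P_{\mathcal T}x'$ satisfies $\|x'-x''\|\le(C\delta+o(1))\sqrt K$.

The difference $x'-x''$ has rank at most nine, and $\|x''\|\le\|x'\|$. By (A.4),
$$F(x)\ge-\langle X,x''\rangle+\|x''\|^2/3-C\delta K-o(K)\ge-\tfrac94\nu K-C\delta K-o(K).$$
Since $\nu/4\ge1/8>1/20$, this contradicts (A.3) when $\delta$ is small. □

**Proof of Theorem 3(c).** Use the construction of Section 4.1 with $a=M$ and $e=\epsilon+d$. The data are then clean observations of $f_0=g_0+ds$. We have $G(u)=r(d)-r(d-u)$, so $G\le0$ on $(-\infty,0]$ and $G^*=r(d)\ge d^2/6$. Also $r(M)\le cM$.

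Take $p=\beta d^2/(48cM)$, rounded down as before. The hypothesis gives (4.1), and Lemma 4 with $H=cM$ gives (4.2). By Lemma 1, $\|\hat g-f_0\|_n\ge\theta d\sqrt{M/c}-d$. This suffices when $C_0$ is large. □

Theorems 4 and 5 rest on the next lemma. From here to the end of Appendix A, constants are absolute.

**Lemma 2.** *Let $y_i=g_*(i)+d_i+e_i$, with $g_*\in\mathcal G$ and $d$ deterministic. Suppose that the triples $(e_i,e_i^0,A_i)$ are independent, where $e_i^0$ is symmetric, has variance at most one, and is independent of the event $A_i$. Suppose also that $P(A_i^c)\le q\le1/4$ and $E|e_i-e_i^0|1_{A_i}\le\bar b$. Let $\lambda_i\ge\min(|e_i|,4M)$ be random variables, and let $\varsigma_i$ be independent random signs, independent of everything else. Then*
$$E\|\tilde g-g_*\|^2\le C\big\{\|d\|^2+n(\bar b+q)^2+L\,E\|(\varsigma_i\lambda_i)P_V\|_{\rm op}^2\big\}.$$

*Proof.* Write $u=g-g_*$ and $\Xi=\max_{g\in\mathcal G}\{S(g_*,g)+\|u\|^2/16\}$. By antisymmetry of $S$ and (6.1),
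$$\|\tilde g-g_*\|^2/16-\Xi\le S(\tilde g,g_*)\le\max_gS(g_*,g)\le\Xi.$$
It remains to bound $E\Xi$.

The $i$th term of $S(g_*,g)$ is $S_i(u_i)$, where $S_i(v)=v\,\psi_{2+|v|/2}(d_i+e_i-v/2)$. For $v>0$, symmetry and Chebyshev's inequality give
$$E\psi_{2+v/2}(e_i^0-v/2)=-\int_0^{v/2}P(|e_i^0-w|\le2+v/2)\,dw\le-\frac{3v}8.$$
The case $v<0$ is symmetric. Put $\tau_i=|d_i|+\bar b+2q$. Splitting according to $A_i$ yields
$$ES_i(v)\le-\tfrac9{32}v^2+\tfrac18v^2+\tau_i|v|\le-v^2/8+8\tau_i^2.$$

Next, $F_i(v):=S_i(v)+v^2/2$ equals $v\,\Pi_v(d_i+e_i)$, where $\Pi_v$ clips to $[\min(0,v)-2,\max(0,v)+2]$. The clipped value changes with $v$ only when its modulus is $|v|+2$. Hence, almost everywhere on $[-2M,2M]$,
$$|F_i'(v)|\le2|\Pi_v(d_i+e_i)|\le2(|d_i|+\lambda_i).$$

We use the contraction inequality of Meir and Zhang [16]: if $F_i$ is $\ell_i$-Lipschitz, then $E\sup_u\{\phi(u)+\sum\varsigma_iF_i(u_i)\}\le E\sup_u\{\phi(u)+\sum\varsigma_i\ell_iu_i\}$ for any function $\phi$. Symmetrization, followed by this inequality conditionally on everything but the signs, gives
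$$E\Xi\le8\sum_i\tau_i^2+2E\sup_u\Big\{2\sum_i\varsigma_i(|d_i|+\lambda_i)u_i-\frac{\|u\|^2}{32}\Big\}.$$
Each $u$ has rows in $V$ and rank at most $2L+2$. The inner sum is thus at most $Y\|u\|$, where $Y=\|d\|+\sqrt{2L+2}\,\|(\varsigma_i\lambda_i)P_V\|_{\rm op}$. The supremum is at most $32Y^2$. □

**Proof of Theorem 4.** Let $g_*$ be a nearest point of $\mathcal G$ to $g_0$. Apply Lemma 2 with $d=g_0-g_*$, $e_i^0=\epsilon_i$, $A_i=\{b_i=0\}$, $q=\eta$, $\bar b=0$ and $\lambda_i=|\epsilon_i|+4Mb_i$. The variables $\varsigma_i\lambda_i$ are independent and centred, with squared sub-Gaussian norm at most $C\{1+M^2/\log(1/\eta)\}$. A union bound over $1/4$-nets of the unit spheres of $\mathbb R^T$ and $V$ bounds $E\|(\varsigma_i\lambda_i)P_V\|_{\rm op}^2$ by $C(T+K)$ times this quantity. □

**Proof of Theorem 5.** *Upper bound.* Apply Lemma 2 to the $T\times K$ matrix of cell medians, with $V=\mathbb R^K$ and $d=0$. Markov's inequality gives $q\le2\eta\le1/4$. Lemma 5 verifies the other hypotheses, with $\bar b=C\eta$ and the i.i.d. variables $\lambda=U+4M1_{A^c}$.

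By Seginer [18], the expected squared operator norm of a matrix with i.i.d. centred entries is at most $C$ times the expected largest squared norm of a row or column. With $v^2=\eta^2+1/N$,
$$E\max_t\sum_kU_{tk}^2\le K\,EU^2+(TK\,EU^4)^{1/2}\le C(T+K)v^2.$$
The exponential moment of the binomial law gives $E\max_t\sum_k1_{A_{tk}^c}\le2qK+\log T$. Columns are treated in the same way. The risk is therefore at most
$$C\eta^2+\frac{CL}{TK}\big[(T+K)v^2+M^2\{q(T+K)+\log(T+K)\}\big].$$
Since $L(T+K)\le2TK$ and $n=NTK$, this is the stated bound.

*Lower bound.* The term $\eta^2$ follows from the usual two-point argument; see Chen et al. [6]. Let $p_\pm$ be the densities of $\mathcal N(\pm\eta,1)$. The function $(1-\eta)\max(p_+,p_-)$ has integral at most $(1-\eta)(1+\eta)\le1$. Completing it to a density shows that the constant signals $\eta$ and $-\eta$ can generate the same law.

For the other terms, select $L\max(T,K)$ cells forming $L$ full rows or columns of the cell matrix. Give them independent uniform values $\pm\alpha$, with $\alpha\le M$, and set the other cells to zero. Every such signal belongs to $\mathcal G$. If $P_\pm$ are the laws of the data in a selected cell, the Bayes risk is at least
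$$\frac{L\max(T,K)}{TK}\,\alpha^2\int\min(dP_+,dP_-).$$
With $\alpha=N^{-1/2}$ and Gaussian errors, the integral equals $P(|\epsilon|>1)$. This gives the term $L(T+K)/n$.

Now take $\alpha=M$, with $Q_i=\mathcal N(\mp2M,1)$ in a cell of value $\pm M$. The data in that cell arise by flipping $N$ copies of its value independently with probability $\eta$ and adding Gaussian noise. Before the noise is added, the integral equals
$$2P\{\mathrm{Bin}(N,\eta)>N/2\}+P\{\mathrm{Bin}(N,\eta)=N/2\}\ge q.$$
Adding noise cannot decrease it. This gives the last term. □

## Appendix B: Additional technical results

Every loss has the form $\gamma(x)=\int1\{|x|>v\}\,\mu(dv)$ for a measure $\mu$ on $[0,\infty)$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### B.1. The smoothed loss

**Lemma 3.** *For a loss of at most quadratic growth, $r$ is even and nondecreasing on $[0,\infty)$. Moreover:*

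*(a) $r(u)\le2u^2r(1)$ on $[0,1]$, and $r'(u)\le\frac52u\,r'(1-u)$ on $[0,1/2]$.*

*(b) If $\gamma$ is regular, then $r(M)\ge\theta\gamma(M)>0$.*

*(c) For the Huber loss with $c\ge1$, $\ \min(u^2,c|u|)/6\le\gamma_c(u)/3\le r(u)\le\min(u^2/2,c|u|)$.*

*Proof.* We have $r=\int r_v\,\mu(dv)$, where $r_v(u)=P(|\epsilon|\le v)-P(|\epsilon-u|\le v)$. Differentiating gives
$$\frac{r'(u)}{ue^{-u^2/2}}=\int2\varphi(v)\frac{\sinh(uv)}u\,\mu(dv),\qquad u>0.\tag{B.1}$$
The right side is nonnegative and nondecreasing in $u$. Hence $r(u)/(1-e^{-u^2/2})$ is nondecreasing, which gives the first bound in (a). The second follows from (B.1) because $we^{-w^2/2}\ge2/5$ on $[1/2,1]$.

For $1\le v\le M$ we have $r_v(M)\ge P(|\epsilon|\le1)-1/2$. For $1/4\le v\le1$ we have $r_v(M)\ge r_v(1)\ge\theta$. Thus $r(M)\ge\theta\{\gamma(M)-\gamma(1/4)\}$. A regular loss has $\gamma(M)>0$, so (b) follows.

For (c), $r''(u)=P(|\epsilon-u|\le c)$ lies in $[0,1]$, and it is at least $P(0\le\epsilon\le1)>1/3$ for $|u|\le c$. Also $|r'|\le c$. □

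### B.2. A deviation bound that is uniform in the loss

**Lemma 4.** *Let $\kappa\le1$. Let $(\chi_i,x_i)$ be independent pairs, with $\chi_i\in\{0,1\}$ and $|x_i|$ stochastically smaller than $2M+|\epsilon|$. With probability at least $1-C/n$,*
$$\sup_{g\in\mathcal G}\Big|n^{-1}\sum_i\big\{\chi_ih(x_i-g(i))-E\chi_ih(x_i-g(i))\big\}\Big|\le CH\bar\kappa/M$$
*for all $H>0$ and all losses $h$ with $h(x)\le H(1+x^2/M^2)$.*

*Proof.* First take $h(x)=1\{|x|>v\}$. Given the data, the vector of these indicators is determined by the signs of $2n$ quadratic polynomials in $k=LT+(L+1)K+1$ variables, one of which is $v$. By Warren's bound [15, Section 6.2], there are at most $(Cn)^k$ sign patterns. Symmetrization, the maximal inequality for finite classes and the bounded differences inequality bound the deviation by $D=C\kappa/M$. This holds uniformly in $g$ and $v$, with probability at least $1-1/n$.

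By Chebyshev's inequality, $n^{-1}\sum_ie^{|x_i|-2M}\le4$ with probability at least $1-C/n$, and its expectation obeys the same bound. So the deviation at level $v$ is also at most $4e^{3M-v}$.

Put $v_0=3M+\max\{0,\log(4/D)\}$, and let $\mathcal E$ be a standard exponential variable. The two bounds show that the deviation at level $v$ is at most $D\,P(v_0+\mathcal E>v)$. Integrating against the measure of a general loss $h$ gives the bound
$$D\,Eh(v_0+\mathcal E)\le CDH\{1+M^{-2}\log^2(M/\kappa)\}\le CH\bar\kappa/M.\qquad\square$$

### B.3. Cell medians

**Lemma 5.** *In one cell, let $O=\sum_i b_i$ and $A=\{O<N/2\}$. Let $e$ and $e^0$ be the medians of the $e_i$ and of the $\epsilon_i$, taking midpoints for even $N$. Then $e^0$ is symmetric, is independent of $A$ and has variance at most one, and $E|e-e^0|1_A\le C\eta$. There is a function $U$ of the variables $(\epsilon_i,b_i)$ in the cell such that $|e|1_A\le U$ and $EU^4\le C(\eta^2+1/N)^2$. The constants are absolute.*

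*Proof.* Symmetry and independence are immediate. The median is 1-Lipschitz, so the Gaussian Poincaré inequality gives the variance bound.

Put $k=\lceil N/2\rceil$. On $A$, both medians lie in $[\epsilon_{(k-O)},\epsilon_{(N+1-k+O)}]$, and they coincide if $O=0$. If $O\ge1$, this interval consists of at most $3O$ spacings. Since $\Phi(1-\Phi)\le2\varphi$,
$$E\{\epsilon_{(j+1)}-\epsilon_{(j)}\}=\binom Nj\int\Phi^j(1-\Phi)^{N-j}\,dx\le\frac{2N}{j(N-j)}\le\frac4{\min(j,N-j)}.$$
As $O$ is independent of the $\epsilon_i$,
$$E|e-e^0|1_A\le12E\frac{O1_A}{k-O}\le48\eta+12N\eta\,P\{\mathrm{Bin}(N-1,\eta)>N/4-1\}\le C\eta.$$
The last step uses Hoeffding's inequality and $\eta\le1/8$.

On $A$, let $U$ be the larger modulus of the two endpoints, and put $U=0$ otherwise. If the upper endpoint exceeds $x$, then $O+\#\{i:\epsilon_i>x\}\ge N/2$. For $3\eta\le x\le1$, this sum of $2N$ independent indicators has mean at most $N(\eta+1/2-x/3)$. By Hoeffding's inequality and symmetry,
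$$P(U>x)\le2\exp\{-N(x/3-\eta)^2\}.$$
Hence $E\min(U,1)^4\le C(\eta^2+1/N)^2$. Finally, $U\le\max_i|\epsilon_i|$, so the Cauchy–Schwarz inequality gives $EU^41\{U>1\}\le C\sqrt N e^{-\theta N}\le C/N^2$. □

### B.4. Linear regression

Consider regression through the origin with true slope zero. Let the covariate equal $M$ with probability $p=\eta^2/(100M)$ and $\eta/5$ otherwise. At the smaller value, use the outliers $\epsilon+W$ from the proof of Theorem 1. At the larger value, leave the errors Gaussian.

The population gain of a slope $w$ over the true slope is $(1-p)G(\eta w/5)-p\,r(Mw)$. By (A.1), the gain at $w=1$ exceeds the gain at any $w\le1/2$ by at least
$$(1-p)\frac{\eta^2r(M)}{80M}-p\,r(M)>0.$$
So, for every regular loss, any population minimizer over $[-1,1]$ or over $\mathbb R$ has $w>1/2$. Its squared prediction error is at least $pM^2/4=\eta^2M/400$.

## References

[1] Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *The Annals of Statistics*, 39:2766–2794.

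[2] Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edition. Springer.

[3] Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207:425–517.

[4] Bodelet, J. and La Vecchia, D. (2022). Robust sieve M-estimation with an application to dimensionality reduction. *Electronic Journal of Statistics*, 16:3996–4030.

[5] Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57:2342–2359.

[6] Chen, M., Gao, C., and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electronic Journal of Statistics*, 10:3752–3774.

[7] Chen, S., Koehler, F., Moitra, A., and Yau, M. (2020). Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157.

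[8] Chinot, G. (2019). ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. arXiv:1910.10923.

[9] d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D., and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.

[10] Du, S. S., Wang, Y., Balakrishnan, S., Ravikumar, P., and Singh, A. (2018). Robust nonparametric regression under Huber's ε-contamination model. arXiv:1805.10406.

[11] Elsener, A. and van de Geer, S. (2018). Robust low-rank matrix estimation. *The Annals of Statistics*, 46:3481–3509.

[12] Huber, P. J. (1965). A robust version of the probability ratio test. *The Annals of Mathematical Statistics*, 36:1753–1758.

[13] Klopp, O., Lounici, K., and Tsybakov, A. B. (2017). Robust matrix completion. *Probability Theory and Related Fields*, 169:523–564.

[14] Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

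[15] Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.

[16] Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860.

[17] Park, B. U., Mammen, E., Härdle, W., and Borak, S. (2009). Time series modelling with semiparametric factor dynamics. *Journal of the American Statistical Association*, 104:284–298.

[18] Seginer, Y. (2000). The expected norm of random matrices. *Combinatorics, Probability and Computing*, 9:149–166.
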